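# The Cost of Tight Variance Bounds for Diagonal Fisher Information Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal Fisher information of a classifier is usually estimated by sampling labels. Soen and Sun bound the variance of this estimator, but their bounds can overshoot by a factor proportional to the number of classes $C$. We determine how far such bounds can be tightened with a given number of differentiation passes. For individual parameters of a large network, $k$ passes must leave a gap of $\Omega(C/k^2)$. For the total variance of a parameter group, the gap can be closed: accuracy $\varepsilon$ takes $\varepsilon^{-4/3}$ passes up to logarithmic factors in the dimensions, and this exponent is optimal. Any algorithm this efficient must combine forward-mode and reverse-mode passes adaptively. Behind these results is a nearly tight bound for estimating the entrywise 4-norm of a matrix from matrix-vector products. It lowers the dependence on the dimension from a square root to a polylogarithm.

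## 1 Settings

A classifier with logits $h_\theta(x)\in\mathbb R^C$ gives label $y$ the softmax probability $\sigma_y=p(y\mid x;\theta)$. Fix an input $x$ and a group of $d$ parameters, such as a layer. Write $S_{yj}=\partial\log p(y\mid x;\theta)/\partial\theta_j$ for the scores. The diagonal of the Fisher information matrix (FIM) and its usual estimator are

$$
\mathcal I(\theta_j\mid x)=\sum_y\sigma_yS_{yj}^2,\qquad
\hat{\mathcal I}_1(\theta_j\mid x)=\frac1N\sum_{t=1}^NS_{y_tj}^2,
$$

where the labels $y_t$ are drawn independently from $\sigma$.

Soen and Sun (2024) compare $\hat{\mathcal I}_1$ with a Hessian-based estimator $\hat{\mathcal I}_2$, and advise choosing between them by their variances. For the variance of $\hat{\mathcal I}_1$, their Theorem 4.1 gives

$$
\mathcal V_1(\theta_j\mid x)\le\frac1N\,\|\partial_jh\|_2^4\,\tilde\lambda_{\max},\qquad
\tilde\lambda_{\max}=\max_{\|u\|_2=1}\operatorname{Var}_{y\sim\sigma}\big[(u_y-\sigma^\top u)^2\big].\tag{1}
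$$

They also bound the *trace variance* $\mathcal V=\sum_j\mathcal V_1(\theta_j\mid x)$. In their layer-averaged experiments, (1) is about 50 times too large with only ten classes. Exact values can be computed from the whole Jacobian $J=\partial h/\partial\theta$, which takes $\min\{C,d\}$ passes. We ask what is possible with fewer.

A *backward pass* returns $J^\top u$ for a chosen $u$. A *forward pass*, meaning forward-mode differentiation, returns $Jv$ for a chosen $v$. An algorithm knows $\sigma$ and learns about $J$ only through passes. It may be randomized and adaptive, and it uses exact real arithmetic. Our lower bounds concern this model, and do not cover algorithms that inspect the weights.

Let $Q=\sum_j\mathcal I(\theta_j\mid x)^2$. An estimate $\hat{\mathcal V}$ has *accuracy* $\varepsilon$ if

$$
|\hat{\mathcal V}-\mathcal V|\le\varepsilon\,(\mathcal V+Q/N).\tag{2}
$$

For scale, Gaussian scores would give $\mathcal V=2Q/N$. We call a network *noisy* if $N\mathcal V_1(\theta_j\mid x)\ge\mathcal I(\theta_j\mid x)^2$ for all $j$. On noisy networks, (2) implies relative error $2\varepsilon$. In general the term $Q/N$ cannot be dropped (Proposition 5.3).

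**Table 1.** Our results, with $D=\min\{C,d\}$. The lower bounds hold already for noisy networks.

| Target | Passes allowed | Passes needed |
|---|---|---|
| $\mathcal V$ to accuracy $\varepsilon$ | both kinds, adaptive | $\tilde\Theta(\min\{D,\varepsilon^{-4/3}\})$ |
| $\mathcal V$ within a factor $\alpha$ | backward only | $\Omega(\sqrt{C/\alpha})$ |
| $\mathcal V$ within a factor $\alpha$ | forward only | $\Omega(\sqrt{d/\alpha})$ |
| $\mathcal V$ within a factor $\alpha$ | both kinds, non-adaptive | $\Omega(D^{1/4}/\sqrt\alpha)$ |
| each $\mathcal V_1(\theta_j\mid x)$ within a factor $\alpha$ | both kinds, adaptive | $\Omega(\sqrt{D/\alpha})$ |

## 2 Related Work

Closed forms and bounds for the variance of FIM estimators are due to Soen and Sun (2021, 2024). Sun (2025) proposes a Hutchinson-type estimator with bounded relative variance. These works express variances through derivatives of the network. We study the cost of evaluating such expressions.

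Sun et al. (2019) study the matrix-vector query model and show that access to both sides of a matrix can help. Amsel et al. (2025) obtain a nearly quadratic gain from two-sided access for structured approximation. For the Frobenius norm, Hutch++ uses $O(1/\varepsilon)$ products (Meyer et al., 2021). Hutch# matches this without adaptivity (Chen et al., 2026), while one-sided access needs $\Omega(1/\varepsilon^2)$ products (Halikias et al., 2026). Higham and Relton (2016) give a practical iteration for estimating the largest entries of an implicit matrix.

For the entrywise 4-norm, the best earlier bound we know comes from data streams. A linear sketch of size $\tilde O(\sqrt m)$ estimates the 4-norm of a vector in $\mathbb R^m$ (Indyk and Woodruff, 2005). This size is necessary (Andoni et al., 2013), and Li et al. (2022) treat large approximation factors. Sketching every column or every row of an $m\times n$ matrix takes $\tilde O(\sqrt{\min\{m,n\}})$ products at constant accuracy. We reduce this to a polylogarithm and find the optimal dependence on $\varepsilon$.

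Several ingredients are borrowed. Subsampling until entries become large is the method of Indyk and Woodruff. We combine subsamples by the sparse-grid formula of Griebel et al. (1992), whose first level has the "rows plus columns minus intersection" form also used by Hutch#. Our sketches are weighted versions of the estimator of Bekas et al. (2007), with weights as in Schur's test. The lower bounds use Gaussian noise with a spike, as in Andoni et al., and the divergence argument for adaptive sensing of Arias-Castro et al. (2013). Proposition 5.3 follows the communication approach used by Meyer et al.

## 3 Variance as an Entrywise Norm

We write $\|A\|_4^4=\sum_{ij}A_{ij}^4$. The operator, Frobenius and nuclear norms are $\|A\|_{\rm op}$, $\|A\|_F$ and $\|A\|_*$. The entrywise product is $\circ$, and $\langle Z,A\rangle=\sum_{ij}Z_{ij}A_{ij}$. Inequalities between vectors are entrywise. A *line* of a matrix is a row or a column. A *product* is an evaluation of $Av$ or $A^\top u$.

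The symbol $\lesssim$ hides absolute constants. The notation $\tilde O$ also hides powers of logarithms of the dimensions and of the inverse failure probability. Throughout, $C\ge3$ and $0<\varepsilon<1/2$.

We have $S=(I-\mathbf 1\sigma^\top)J$, and the definition of variance gives

$$
N\mathcal V=\|A\|_4^4-Q,\qquad A=\operatorname{Diag}(\sigma)^{1/4}S.\tag{3}
$$

Each product with this $A$ costs one pass. The term $Q$ involves only second moments and is the easier one to estimate.

**Remark 3.1.** The gap in (1) can grow linearly with $C$. Let $\sigma$ be uniform, with $C$ divisible by 4. Give each column of $J$ exactly $C/4$ entries $+1$, $C/4$ entries $-1$, and zeros elsewhere. Then $N\mathcal V_1(\theta_j\mid x)=1/4$ and $\|\partial_jh\|_2^4=C^2/4$. The choice $u=(e_1-e_2)/\sqrt2$ shows $\tilde\lambda_{\max}\ge1/(4C)$. Thus (1) overshoots by a factor of at least $C/4$ for every parameter.

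## 4 Variance Estimation with Few Passes

Our upper bound applies to any matrix. All proofs are in the supplementary material.

**Theorem 4.1.** There is an algorithm that, for every $A\in\mathbb R^{m\times n}$, uses $\tilde O(\varepsilon^{-4/3})$ products and estimates $\|A\|_4^4$ to relative error $\varepsilon$ with probability at least $0.95$.

**Corollary 4.2.** For every classifier and parameter group, $\tilde O(\min\{C,d,\varepsilon^{-4/3}\})$ passes give an estimate satisfying (2) with probability at least $0.9$.

The proof has three steps. The first explains why the exponent 4 is special. After a short preparation, one product on each side estimates the whole matrix, with noise controlled by $\|A\circ A\|_{\rm op}$. This quantity is at most $\|A\circ A\|_F=\|A\|_4^2$.

**Lemma 4.3.** Let $B=A\circ A$ satisfy $\|B\|_{\rm op}\le1$. With probability at least $0.99$, $\tilde O(1)$ products find positive vectors $u,v$ with $Bv\le4u$ and $B^\top u\le4v$.

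Given such vectors, let $r_{ij}=u_i/v_j$. For independent uniform signs $\xi_j,\zeta_i$, define

$$
A^{\to}_{ij}=\frac{\xi_j}{\sqrt{v_j}}\sum_lA_{il}\sqrt{v_l}\,\xi_l,\qquad
A^{\leftarrow}_{ij}=\frac{\zeta_i}{\sqrt{u_i}}\sum_lA_{lj}\sqrt{u_l}\,\zeta_l .
$$

Each matrix costs one product and has mean $A$. For every fixed $Z$,

$$
\operatorname{Var}\langle Z,A^\to\rangle\le8\sum_j\Big(\sum_i|Z_{ij}|\,r_{ij}^{1/2}\Big)^2,\qquad
\operatorname{Var}\langle Z,A^\leftarrow\rangle\le8\sum_i\Big(\sum_j|Z_{ij}|\,r_{ij}^{-1/2}\Big)^2.\tag{4}
$$

Let $\hat A$ equal $A^\to$ where $r_{ij}\le1$ and $A^\leftarrow$ elsewhere. Then

$$
\operatorname{Var}\hat A_{ij}\le4,\qquad
\operatorname{Var}\langle Z,\hat A\rangle\le8\sum_{\text{lines }\Gamma}\Big(\sum_{(i,j)\in\Gamma}|Z_{ij}|\Big)^2.\tag{5}
$$

The variance bounds of the two sketches at an entry are proportional to $r_{ij}$ and $1/r_{ij}$. So one of them is always small.

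The second step sums the large entries. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define the *heavy sum*

$$
H_\tau(A)=\sum_{ij}A_{ij}^4\,\chi(A_{ij}^4/\tau).
$$

**Lemma 4.4.** Let $\|A\|_4\le1$, let $k\ge1$ be an integer, and let $\tau\ge k^{-3/2}$. Then $\tilde O(k)$ products estimate $H_\tau(A)$ within $O(k^{-3/4})$ with probability at least $1-\delta$.

Up to $k^{3/2}$ entries can contribute, so they cannot be read one at a time. The third step reduces the full norm to heavy sums.

**Lemma 4.5.** Let $\|A\|_4\le1$ and $\tau>0$. Put $\Lambda=\lceil\log_2(2mn)\rceil$ and $K=2(\Lambda+1)^2$. There is a random variable $T$ with

$$
\big|\mathbb ET-\|A\|_4^4\big|\le\tau,\qquad\operatorname{Var}T\le16K\tau,
$$

which is a sum of at most $K$ terms $\pm H_{\tau'}(A')$. In each term, $\tau'\in\{\tau,2\tau,4\tau\}$. The matrix $A'$ is $A$ with its rows and columns rescaled by known random factors, and $\mathbb E\|A'\|_4^4=\|A\|_4^4$.

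Plain subsampling would correlate all entries of a line. The signs in $T$ cancel these correlations exactly.

## 5 Lower Bounds

We first show that the exponent $4/3$ is optimal.

**Theorem 5.1.** An algorithm that achieves (2) with probability $2/3$ on every noisy network needs $\Omega(\min\{C,d,\varepsilon^{-4/3}\})$ passes. Likewise, estimating $\|A\|_4^4$ to relative error $\varepsilon$ needs $\Omega(\min\{m,n,\varepsilon^{-4/3}\})$ products.

Corollary 4.2 sums over parameters, uses both kinds of passes, and is adaptive. Giving up any one of these makes the cost polynomial in the dimensions. For $\alpha\ge1$, an *$\alpha$-bound* for a quantity $V$ is an output that lies in $[V,\alpha V]$ with probability at least $2/3$.

**Theorem 5.2.** Let $D=\min\{C,d\}$. Even on noisy networks:

1. Returning an $\alpha$-bound for each $\mathcal V_1(\theta_j\mid x)$ needs $\Omega(\sqrt{D/\alpha})$ passes.
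2. An $\alpha$-bound for $\mathcal V$ needs $\Omega(\sqrt{C/\alpha})$ passes if all are backward, and $\Omega(\sqrt{d/\alpha})$ if all are forward.
3. An $\alpha$-bound for $\mathcal V$ needs $\Omega(D^{1/4}/\sqrt\alpha)$ passes if they are chosen non-adaptively.

Parts 1 and 2 adapt known arguments for vectors, and the sketches of Li et al. (2022) match them up to logarithms. When $d\ge C$, part 1 shows that polylogarithmically many passes must leave a per-parameter gap of $C/\operatorname{polylog}(Cd)$. The gap in Remark 3.1 is therefore nearly unavoidable for cheap per-parameter bounds. Part 3 contrasts with the Frobenius norm, for which adaptivity is unnecessary.

Two further strengthenings are also impossible.

**Proposition 5.3.**

1. Over all networks with $C=2n$ and $d=n$, a $2$-bound for $\mathcal V$ needs $\Omega(n/\log n)$ passes.
2. For fixed $p>4$, a $2$-bound for $\sum_{ij}|A_{ij}|^p$ on $n\times n$ matrices needs $\Omega_p(n^{1-4/p})$ products.

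Thus the fourth moment, which is the one that the variance needs, is the highest moment accessible at polylogarithmic cost.

## 6 Case Studies

**Choosing an estimator for a layer.** Let $\mathcal I(h\mid x)=\operatorname{Diag}(\sigma)-\sigma\sigma^\top$. By Soen and Sun (2024, Lemma 3.1), the variance of $\hat{\mathcal I}_2$ is $N^{-1}\mathbb E(g^\top\partial_j^2h)^2$ for $g\sim\mathcal N(0,\mathcal I(h\mid x))$. Hence $\tilde O(\varepsilon^{-2})$ diagonal Hessians of functions $g^\top h$ estimate it for all $j$ to relative error $\varepsilon$. Corollary 4.2 supplies the other side of the comparison.

**Joint FIM and empirical Fisher.** The proof of Corollary 4.2 uses only products with $S$ and known row probabilities. The rows may therefore be the pairs $(x,y)$ over a finite set of inputs, which gives the trace variance of the joint estimator. They may also be labelled examples, which gives that of the subsampled empirical Fisher. A pass then runs over the whole data set, and no per-example gradients are needed.

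**Dense layers.** Besides the passes, the algorithm does $\tilde O(Cd)$ arithmetic operations per pass. For a dense layer with input $z$ and no weight sharing, the trace variance of the weights is $\|z\|_4^4$ times that of the biases. One can then take $d$ to be the width, so that $Cd$ is the size of an output layer of that width.

## 7 Conclusion

With few passes, per-parameter variance bounds must remain loose by a factor nearly linear in the number of classes. The trace variance can instead be estimated to any accuracy, at the optimal cost $\tilde\Theta(\min\{C,d,\varepsilon^{-4/3}\})$. Our logarithmic factors are large and unoptimized, and we have not run experiments. A practical version of the algorithm, and the exact non-adaptive complexity, remain open.

# Supplementary Material

Besides standard probability inequalities, we use two published results.

**Hutch++** (Meyer et al., 2021, Theorem 5). For any square matrix $M$, $O(k)$ products estimate $\operatorname{tr}M$ within $\|M\|_*/k$ with probability at least $0.99$.

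**Disjointness** (Razborov, 1992). Two parties hold subsets of an $s$-element set with at most one common element. Deciding whether the subsets intersect, with probability $0.6$ and shared randomness, takes $\Omega(s)$ bits of communication.

A success probability of $3/4$ is raised to $1-\delta$ by taking the median of $O(\log(1/\delta))$ independent runs.

## A Proof of Lemma 4.3

**The weights.** For $z\ge0$ and $g\sim\mathcal N(0,\operatorname{Diag}z)$, we have $(Ag)_i\sim\mathcal N(0,(Bz)_i)$. By chi-squared concentration, averaging $\tilde O(1)$ squares estimates all entries of $Bz$ to relative error $1/3$. The same holds for $B^\top$. Let

$$
\mathbf B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
$$

Multiplying the estimates by $3/8$, we can compute from any $z_t\ge0$ a vector $z_{t+1}$ with

$$
\tfrac14\mathbf Bz_t\le z_{t+1}\le\tfrac12\mathbf Bz_t .
$$

Start from $z_0=\mathbf 1$ and take $s=\lceil\log_2(m+n)\rceil$ steps, with total failure probability at most $0.01$. Since $\|\mathbf B\|_{\rm op}\le1$, we have $\|z_s\|_2\le2^{-s}\sqrt{m+n}\le1$, so $z_s\le z_0$. The positive vector $w=\sum_{t<s}z_t$ satisfies

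$$
\mathbf Bw\le4(w-z_0+z_s)\le4w .
$$

Take $(u,v)=w$.

**The sketches.** Unbiasedness follows from $\mathbb E\xi\xi^\top=I$. Also,

$$
\operatorname{Var}A^\to_{ij}=\sum_{l\ne j}A_{il}^2v_l/v_j\le4r_{ij}.
$$

Next, $\langle Z,A^\to\rangle=\xi^\top M\xi$, where $M_{jl}=\sum_iZ_{ij}A_{il}\sqrt{v_l/v_j}$. Its variance is $\sum_{j<l}(M_{jl}+M_{lj})^2\le2\|M\|_F^2$. By the triangle inequality, row $j$ of $M$ has norm at most

$$
\sum_i|Z_{ij}|\sqrt{(Bv)_i/v_j}\le2\sum_i|Z_{ij}|\,r_{ij}^{1/2}.
$$

This proves the first half of (4). Transposition gives the second half, and $\operatorname{Var}A^\leftarrow_{ij}\le4/r_{ij}$. For (5), split $Z$ according to whether $r_{ij}\le1$ and use the independence of $\xi$ and $\zeta$. ∎

## B Proof of Lemma 4.4

It suffices to succeed with probability $3/4$. Since $\|A\circ A\|_{\rm op}\le\|A\|_4^2\le1$, Lemma 4.3 applies. We condition on its success.

**Locating the large entries.** Put $\eta=k^{-1/2}/4$ and $a=k^{-3/8}$, so that $4\eta\le a\le\tau^{1/4}$. Take entrywise medians of $O(\log(2mn))$ averages of $256k$ copies of $\hat A$. By (5), with probability $0.99$ this gives a matrix $P$ with $|A_{ij}-P_{ij}|\le\eta$ for all $i,j$. Condition on such a $P$. All later sketches are fresh.

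Let $\Omega_0=\{(i,j):|P_{ij}|\ge a/2\}$. Entries outside $\Omega_0$ have $|A_{ij}|<a$ and contribute nothing to $H_\tau$. On $\Omega_0$ we have $|A_{ij}-P_{ij}|\le|P_{ij}|/2$, so $\sum_{\Omega_0}P_{ij}^4\le16$.

At most $32k$ lines $\Gamma$ have $\sum_{\Gamma\cap\Omega_0}P_{ij}^4>1/k$. Read each with one product, and compute the contribution of their union exactly. Let $\Omega$ be the rest of $\Omega_0$. Put $\mu_{ij}=P_{ij}^4$ on $\Omega$ and $\mu_{ij}=0$ elsewhere. The row sums $\rho_i$ and column sums $\gamma_j$ of $\mu$ are at most $1/k$. Hence

$$
\sum_{ij}\mu_{ij}\le16,\qquad\sum_i\rho_i^2+\sum_j\gamma_j^2\le32/k.\tag{6}
$$

**Taylor expansion.** Let $\psi(z)=z^4\chi(z^4/\tau)$. For $q\le6$ and $z\neq0$, we have $|\psi^{(q)}(z)|\lesssim|z|^{4-q}$. Indeed, by scaling it suffices to consider $\tau=1$, where $\psi$ vanishes near zero and equals $z^4$ for large $|z|$.

Put $Z^{(q)}_{ij}=\psi^{(q)}(P_{ij})/q!$ on $\Omega$, and zero elsewhere. The remainder of the degree-five expansion at $(i,j)\in\Omega$ is at most a constant times

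$$
|P_{ij}|^{-2}\eta^6=\mu_{ij}(\eta/|P_{ij}|)^6\lesssim\mu_{ij}k^{-3/4}.
$$

Therefore

$$
\sum_\Omega\psi(A_{ij})=\sum_{q=0}^5\sum_{ij}Z^{(q)}_{ij}(A_{ij}-P_{ij})^q+O(k^{-3/4}).\tag{7}
$$

The term $q=0$ is known. We estimate the others separately.

**The terms $2\le q\le5$.** Let $E^1,\dots,E^q$ be independent, each obtained by averaging $k$ copies of $\hat A$ and subtracting $P$. Each has mean $A-P$, and its entries have second moment at most $4/k+\eta^2\le5/k$. Thus

$$
T_q=\langle Z^{(q)},E^1\circ\cdots\circ E^q\rangle
$$

is unbiased for the $q$-th term. The Efron–Stein inequality, (5), and Minkowski's inequality give, in turn,

$$
\begin{aligned}
\operatorname{Var}T_q&\le q\,\mathbb E\operatorname{Var}(T_q\mid E^2,\dots,E^q)\\
&\le\frac{8q}k\sum_\Gamma\mathbb E\Big(\sum_{(i,j)\in\Gamma}|Z^{(q)}_{ij}E^2_{ij}\cdots E^q_{ij}|\Big)^2\\
&\lesssim k^{-q}\sum_\Gamma\Big(\sum_{(i,j)\in\Gamma}|Z^{(q)}_{ij}|\Big)^2 .
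\end{aligned}
$$

Since $|Z^{(q)}_{ij}|\lesssim\mu_{ij}k^{3q/8}$, (6) yields $\operatorname{Var}T_q\lesssim k^{-1-q/4}\le k^{-3/2}$.

**The term $q=1$.** Write $Z=Z^{(1)}$, so that $|Z_{ij}|\lesssim\mu_{ij}^{3/4}$. As $\langle Z,P\rangle$ is known, we need $\langle Z,A\rangle$. Partition $\Omega$ into

$$
\begin{aligned}
\Omega_1&=\{\mu_{ij}\ge k\rho_i\gamma_j,\ \ r_{ij}\le\sqrt{\rho_i/\gamma_j}\},\\
\Omega_2&=\{\mu_{ij}\ge k\rho_i\gamma_j,\ \ r_{ij}>\sqrt{\rho_i/\gamma_j}\},\\
\Omega_3&=\{\mu_{ij}<k\rho_i\gamma_j\}.
\end{aligned}
$$

On $\Omega_1$, replace $A$ by an average of $k$ copies of $A^\to$. By (4) and Cauchy–Schwarz, the variance is at most a constant times

$$
\frac1k\sum_j\Big(\sum_{i:(i,j)\in\Omega_1}\mu_{ij}^{3/4}r_{ij}^{1/2}\Big)^2
\le\frac1k\sum_{\Omega_1}\gamma_j\,\mu_{ij}^{1/2}r_{ij}
\le\frac1k\sum_{\Omega_1}\sqrt{\mu_{ij}\rho_i\gamma_j}
\le16k^{-3/2}.
$$

On $\Omega_2$, use $A^\leftarrow$. The same bound holds because $\rho_i/r_{ij}<\sqrt{\rho_i\gamma_j}$ there.

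For $\Omega_3$, let $\tilde A_{ij}=(\rho_i\gamma_j)^{1/4}A_{ij}$ for all $i,j$. Let $\tilde Z_{ij}=(\rho_i\gamma_j)^{-1/4}Z_{ij}$ on $\Omega_3$, and zero elsewhere. The required sum is $\operatorname{tr}(\tilde Z^\top\tilde A)$, and a product with $\tilde Z^\top\tilde A$ costs one product with $A$. By Cauchy–Schwarz and the definition of $\Omega_3$,

$$
\|\tilde A\|_F^2\le\|A\|_4^2\Big(\sum_{ij}\rho_i\gamma_j\Big)^{1/2}\le16,\qquad
\|\tilde Z\|_F^2\lesssim\sum_{\Omega_3}\mu_{ij}\sqrt{\frac{\mu_{ij}}{\rho_i\gamma_j}}\le16\sqrt k .
$$

So $\|\tilde Z^\top\tilde A\|_*\le\|\tilde Z\|_F\|\tilde A\|_F\lesssim k^{1/4}$. Hutch++ with $O(k)$ products therefore has error $O(k^{-3/4})$ with probability $0.99$.

The six other estimates are unbiased, with variance $O(k^{-3/2})$. By Chebyshev's inequality, their total error is $O(k^{-3/4})$ with probability $0.95$. Together with (7), this proves the lemma. ∎

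## C Proof of Lemma 4.5

Take independent variables $X_s(i)$ and $Y_s(j)$, for $0\le s\le\Lambda$. Each equals $2^s$ with probability $2^{-s}$, and zero otherwise. In particular, $X_0=Y_0=1$. For $0\le\ell\le\Lambda$, put

$$
W_\ell(i,j)=\sum_{s=0}^{\ell}X_s(i)Y_{\ell-s}(j)-\sum_{s=1}^{\ell}X_s(i)Y_{\ell+1-s}(j).
$$

Averaging over either family cancels all terms but one. Also, $\mathbb E(X_sY_t)^2=2^{s+t}$. Hence

$$
\mathbb E[W_\ell\mid X]=\mathbb E[W_\ell\mid Y]=1,\qquad
\mathbb EW_\ell^2\le(2\ell+1)^22^{\ell+1}.\tag{8}
$$

Let $c_0(z)=\chi(z/\tau)$, and let $c_\ell(z)=\chi(2^\ell z/\tau)-\chi(2^{\ell-1}z/\tau)$ for $1\le\ell\le\Lambda$. For $z\ge0$ these are nonnegative and sum to $\chi(2^\Lambda z/\tau)\le1$. With $z_{ij}=A_{ij}^4$, define

$$
T=\sum_{ij}z_{ij}\sum_{\ell=0}^\Lambda c_\ell(z_{ij})\,W_\ell(i,j).
$$

**Bias.** Only entries with $z_{ij}<2^{1-\Lambda}\tau$ contribute to the bias. Their sum is at most $\tau$.

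**Variance.** Summands in different columns are independent given $X$, and by (8) their conditional means are constant. So they are uncorrelated. For summands in the same column and different rows, condition on $Y$ instead.

We have $W_0=1$. For $\ell\ge1$, $c_\ell(z)\ne0$ implies $2^\ell z<4\tau$. Cauchy–Schwarz and (8) now give

$$
\operatorname{Var}T\le\sum_{ij}z_{ij}^2\sum_{\ell\ge1}c_\ell(z_{ij})\,\mathbb EW_\ell^2
\le8(2\Lambda+1)^2\tau\sum_{ij}z_{ij}\le16K\tau .
$$

**Representation.** Let $A^{s,t}_{ij}=(X_s(i)Y_t(j))^{1/4}A_{ij}$, so that $\mathbb E\|A^{s,t}\|_4^4=\|A\|_4^4$. Since $X_sY_t\in\{0,2^{s+t}\}$,

$$
\sum_{ij}z_{ij}X_s(i)Y_t(j)\,\chi(2^{\ell'}z_{ij}/\tau)=H_{2^{s+t-\ell'}\tau}(A^{s,t}).
$$

Expanding $T$ gives at most $2\sum_{\ell\le\Lambda}(2\ell+1)=K$ such terms, with signs. In each, $s+t-\ell'\in\{0,1,2\}$. ∎

## D Proof of Theorem 4.1

**Additive error when $\|A\|_4\le1$.** Apply Lemma 4.5 with $\tau=c\varepsilon^2/K$, for a small constant $c$. With probability $0.95$, $T$ is within $\varepsilon/2$ of $\|A\|_4^4$. By Markov's inequality, with probability $0.95$ every matrix $A'$ in $T$ has $\|A'\|_4^4\le20K$.

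Use the identity

$$
H_{\tau'}(A')=20K\,H_{\tau'/(20K)}\big(A'/(20K)^{1/4}\big)
$$

and apply Lemma 4.4 with $\delta=1/(20K)$ and $k=\lceil(c'K^2/\varepsilon)^{4/3}\rceil$. For a large constant $c'$, we have $k^{-3/2}\le\tau/(20K)$, and the total error $O(K^2k^{-3/4})$ is at most $\varepsilon/2$. Thus $\tilde O(\varepsilon^{-4/3})$ products give additive error $\varepsilon$ with probability at least $0.85$.

**Finding the scale.** As in Appendix A, Gaussian products give a number $U$ with $\|A\|_F^4\le U\le4\|A\|_F^4$. Hence

$$
\|A\|_4^4\le U\le4mn\|A\|_4^4 .
$$

If $U=0$, return zero. Otherwise, apply the first part to $A/U^{1/4}$ to estimate $\|A\|_4^4$ within $\varepsilon U/8$.

If the estimate is at least $U/4$, then $\|A\|_4^4\ge U/8$, and we return the estimate. If not, then $\|A\|_4^4\le U/2$, so we halve $U$ and repeat. When all estimates are correct, this stops within $O(\log(2mn))$ rounds, and we cap it there. Medians make the total failure probability at most $0.05$. ∎

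## E Proof of Corollary 4.2

Reading $J$ takes $\min\{C,d\}$ passes, so it remains to prove the bound $\tilde O(\varepsilon^{-4/3})$. Theorem 4.1 estimates the first term of (3).

Write $\mathcal I_j=\mathcal I(\theta_j\mid x)$. Averaging the squares of $\tilde O(1/\varepsilon)$ vectors $S^\top g$, with $g\sim\mathcal N(0,\operatorname{Diag}\sigma)$, gives numbers $b_j\ge0$. With probability $0.99$, they satisfy $|b_j-\mathcal I_j|\le\sqrt\varepsilon\,\mathcal I_j$ for all $j$. Now

$$
Q=2\sum_jb_j\mathcal I_j-\sum_jb_j^2+\sum_j(\mathcal I_j-b_j)^2 .
$$

The second sum is known, and the third is at most $\varepsilon Q$. The first sum is at most $2Q$. It is the trace of the positive semidefinite matrix

$$
\operatorname{Diag}(b)^{1/2}S^\top\operatorname{Diag}(\sigma)\,S\operatorname{Diag}(b)^{1/2},
$$

so Hutch++ estimates it within $2\varepsilon Q$ using $O(1/\varepsilon)$ passes.

The total error in (3) is at most $\varepsilon\|A\|_4^4+5\varepsilon Q\le6\varepsilon(N\mathcal V+Q)$. Replace $\varepsilon$ by $\varepsilon/6$. ∎

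## F Hard Networks and Gaussian Transcripts

**Lemma F.1.** Let $2m<C$ and $n\le d$. Every $A\in\mathbb R^{m\times n}$, with columns $A_j$, defines a noisy network whose $\sigma$ does not depend on $A$. A forward or backward pass is simulated by one product with $A$ or $A^\top$, respectively. For $j\le n$,

$$
2mN\,\mathcal V_1(\theta_j\mid x)=\|A_j\|_4^4-\frac{\|A_j\|_2^4}{2m}\in\Big[\tfrac12\|A_j\|_4^4,\ \|A_j\|_4^4\Big].\tag{9}
$$

The other variances vanish, and $2m(N\mathcal V+Q)=\|A\|_4^4$.

*Proof.* Stack $A$ above $-A$, and pad with zeros to obtain $J\in\mathbb R^{C\times d}$. Give each of the first $2m$ classes probability $1/(4m)$, and split the remaining half evenly among the others. Take the one-hidden-layer network $h_\theta=\log\sigma+J\tanh(\theta)$ at $\theta=0$, where $\theta$ holds the hidden biases and the input is zero.

Since $\sigma^\top J=0$, we have $S=J$. The second and fourth moments of the $j$-th score are $\|A_j\|_2^2/(2m)$ and $\|A_j\|_4^4/(2m)$. All claims follow, using $\|A_j\|_2^4\le m\|A_j\|_4^4$. ∎

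The *transcript* of an algorithm consists of its random seed and the answers it receives. Let $L$ and $R$ be the orthogonal projections onto the spans of the vectors it multiplies by $A^\top$ and by $A$, respectively. Below, $G,G',G_1,\dots$ are independent standard Gaussian matrices. The next lemma is standard.

**Lemma F.2.** Let $\mathbb P_\Delta$ be the law of the transcript on $A=\Delta+G$, for a fixed $\Delta$. Given the transcript, $A$ is distributed as a known matrix plus $(I-L)G'(I-R)$. Moreover,

$$
\operatorname{KL}\big(\mathbb P_0\,\|\,\mathbb P_{\beta e_ie_j^\top}\big)\le\tfrac12\beta^2\,\mathbb E_0[L_{ii}+R_{jj}].\tag{10}
$$

*Proof.* Fix the seed. We may assume that the queries on each side are orthonormal. The new information in a product $Av$ consists of the numbers $\langle A,zv^\top\rangle$, where $z$ runs through an orthonormal basis of the kernel of the current $L$. Products with $A^\top$ are similar.

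The transcript is therefore a sequence of numbers $\langle A,E_t\rangle$, with adaptively chosen orthonormal matrices $E_t$. The projection onto their orthogonal complement is $Z\mapsto(I-L)Z(I-R)$.

By induction, the component of $G$ orthogonal to $E_1,\dots,E_t$ is standard Gaussian given the first $t$ answers. This proves the first claim. It also shows that each answer is conditionally $\mathcal N(\langle\Delta,E_t\rangle,1)$. By the chain rule, the divergence in (10) equals

$$
\tfrac12\beta^2\,\mathbb E_0\big[1-(1-L_{ii})(1-R_{jj})\big],
$$

which is at most the stated bound. ∎

## G Proof of Theorem 5.1

Let $m=n=\lfloor c\min\{C,d,\varepsilon^{-4/3}\}\rfloor$, for a small constant $c$. At least one pass is always needed, so we may assume that $n$ is large. Apply Lemma F.1 to $A=\beta I+G$, with $\beta=n^{1/4}$. Then

$$
\|A\|_4^4=n\beta^4+4\beta^3\operatorname{tr}G+6\beta^2\sum_jG_{jj}^2+4\beta\sum_jG_{jj}^3+\sum_{ij}G_{ij}^4 .
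$$

This has mean $O(n^2)$, and each of the last three terms has standard deviation $O(n)$.

The variables $\|A_j\|_2^2$ are independent. They have mean $n+\sqrt n$ and centered $L^4$ norm $O(\sqrt n)$. Hence each $\|A_j\|_2^4$ has standard deviation $O(n^{3/2})$, and $\sum_j\|A_j\|_2^4/(2n)$ has standard deviation $O(n)$. By (9),

$$
2nN\mathcal V=\phi_n+4n^{3/4}\operatorname{tr}G+\mathcal E,\qquad\mathbb E\mathcal E^2=O(n^2),\tag{11}
$$

where $\phi_n$ is deterministic.

An estimate satisfying (2) gives the left side of (11) within $\varepsilon\|A\|_4^4$. By Markov's inequality, with probability at least $1/2$ it thus gives $\operatorname{tr}G$ within

$$
O(\varepsilon n^{5/4}+n^{1/4})=O\big((c^{3/4}+n^{-1/4})\sqrt n\big).
$$

Suppose that at most $n/2$ passes were used. By Lemma F.2, $\operatorname{tr}G$ is Gaussian given the transcript, with variance

$$
\|(I-L)(I-R)\|_F^2\ge\dim(\ker L\cap\ker R)\ge n/2 .
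$$

The required precision is then reached with probability only $O(c^{3/4}+n^{-1/4})$. This is a contradiction for small $c$ and large $n$.

The quantity $\|A\|_4^4$ also has the form (11). Padding with zeros therefore proves the statement for matrices. ∎

## H Proof of Theorem 5.2

**A common test.** Use Lemma F.1, and multiply the algorithm's outputs by $2mN$. Let $f(A)$ be $\|A_j\|_4^4$ in part 1, and $\|A\|_4^4$ in parts 2 and 3. Suppose that a random matrix $A_0$ has $\mathbb Ef(A_0)\le M$. Put

$$
A_1=A_0+\beta e_ie_j^\top,\qquad\beta^4=1000\,\alpha M .
$$

By Markov's inequality, $f(A_0)\le20M$ with probability at least $0.95$. Similarly, $|(A_0)_{ij}|\le\beta/2$ with probability at least $0.95$, and then $f(A_1)/2\ge\beta^4/32>20\alpha M$.

By (9), an $\alpha$-bound exceeds $20\alpha M$ with probability at most $1/3+0.05$ on $A_0$, and at least $2/3-0.05$ on $A_1$. Pinsker's inequality shows that, for every $(i,j)$, the two transcripts satisfy

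$$
\operatorname{KL}\ge1/10.\tag{12}
$$

**Parts 1 and 2.** Take $A_0=G$. Averaging (10) over $(i,j)$ gives

$$
1\lesssim\sqrt{\alpha M}\;\mathbb E_0\Big[\frac{\operatorname{rank}L}{m}+\frac{\operatorname{rank}R}{n}\Big].\tag{13}
$$

The three bounds follow from these choices:

- For part 1, take $m=n=\min\{\lfloor(C-1)/2\rfloor,d\}$ and $M=3m$.
- For backward passes only, take $m=\lfloor(C-1)/2\rfloor$, $n=1$ and $M=3m$. Here $R=0$.
- For forward passes only, take $m=1$, $n=d$ and $M=3n$. Here $L=0$.

**Part 3.** Take $m=n$ as in part 1, and put $t=\lceil\sqrt n\rceil$ and $\kappa=(n/t)^{1/4}$. Let $D_1,D_2$ be the coordinate projections onto sets $\mathcal S_1,\mathcal S_2$ of size $t$. Choose $i\in\mathcal S_1$ and $j\in\mathcal S_2$, and let

$$
A_0=D_1G_1+G_2D_2+\kappa D_1G_3D_2 .
$$

Then $\mathbb E\|A_0\|_4^4\le6tn+3t^2(2+\kappa^2)^2\le33tn$, so we take $M=33tn$.

Fix the seed of an algorithm making $k$ non-adaptive passes. This fixes $L$ and $R$, and the answers are functions of $(LA,AR)$.

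Let $a$ be the orthogonal projection of $e_i$ onto the range of $D_1L$. Then $LD_1(e_i-a)=0$. Since $e_i-a$ is supported on $\mathcal S_1$, this gives $La=Le_i$. Likewise, the projection $b$ of $e_j$ onto the range of $D_2R$ is supported on $\mathcal S_2$ and satisfies $Rb=Re_j$. Define

$$
\Delta=(e_i-a)(Re_j)^\top+(Le_i)(e_j-b)^\top+ab^\top .
$$

Direct multiplication gives $L\Delta=Le_ie_j^\top$ and $\Delta R=e_ie_j^\top R$. Hence $A_1$ produces the same answers as $A_0+\beta\Delta$.

The three terms of $\beta\Delta$ can be absorbed as shifts of $G_1$, $G_2$ and $G_3$, respectively. Since $\|e_i-a\|_2,\|e_j-b\|_2\le1$, the data processing inequality gives

$$
\operatorname{KL}\le\tfrac12\beta^2\big(R_{jj}+L_{ii}+\kappa^{-2}\|a\|_2^2\|b\|_2^2\big).
$$

Now average over the seed, over independent uniform sets $\mathcal S_1,\mathcal S_2$, and over uniform $i,j$ in them. The mean of $L_{ii}+R_{jj}$ is at most $k/n$. The projections defining $a$ and $b$ have rank at most $k$, so the mean of $\|a\|_2^2\|b\|_2^2$ is at most $(k/t)^2$. By (12),

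$$
1\lesssim\sqrt{\alpha tn}\Big(\frac kn+\frac{k^2}{t^{3/2}n^{1/2}}\Big)
\lesssim\sqrt\alpha\Big(\frac k{n^{1/4}}+\frac{k^2}{n^{1/2}}\Big).
$$

As $\alpha\ge1$, this forces $k=\Omega(n^{1/4}/\sqrt\alpha)$. ∎

## I Proof of Proposition 5.3

**Part 1.** Assume that $n$ is large. Encode an instance of disjointness as matrices $X,Y\in\{0,1\}^{n\times n}$, and put

$$
A=2(X+Y)-\mathbf 1\mathbf 1^\top+n^{-3}G .
$$

Use the network of Lemma F.1 with no padding and with $\sigma$ uniform on the $2n$ classes. Then $N\mathcal V=\sum_j\operatorname{Var}_i(A_{ij}^2)$, where $i$ is a uniform row.

With probability $1-o(1)$, all $|G_{ij}|\le\sqrt n$. Then $A_{ij}^2$ is within $O(n^{-5/2})$ of $9$ at a common element, and of $1$ elsewhere. So $N\mathcal V=O(n^{-4})$ for disjoint sets, and $N\mathcal V=\Omega(1/n)$ when there is exactly one common element. A $2$-bound separates these cases.

The two parties simulate an algorithm with $k$ passes, using a shared seed. As in Lemma F.2, the algorithm asks for at most $\min\{kn,n^2\}$ numbers $\langle A,E_t\rangle$. Each is conditionally Gaussian with variance $n^{-6}$. The parties announce $\langle X,E_t\rangle$ and $\langle Y,E_t\rangle$, rounded to multiples of $n^{-6}$. These numbers lie in $[-n,n]$, so this takes $O(\log n)$ bits. They form the corresponding mean and add shared Gaussian noise.

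Each simulated mean is off by at most $2n^{-6}$. By the chain rule, the divergence between the true and simulated transcripts is at most $2n^{-4}$. The protocol therefore succeeds with probability $2/3-o(1)$ and uses $O(kn\log n)$ bits. Disjointness needs $\Omega(n^2)$ bits, so $k=\Omega(n/\log n)$.

**Part 2.** Repeat the test of Appendix H with $A_0=G$ and $f(A)=\sum_{ij}|A_{ij}|^p$. Here $M=O_p(n^2)$, and we take $\beta^p=100\cdot2^pM$. With probability at least $0.95$ each, $f(A_0)\le20M$ and $f(A_1)\ge100M$. So (12) holds for every $(i,j)$. Averaging (10) gives $\beta^2k/n\gtrsim1$ for an algorithm with $k$ products. Hence $k=\Omega_p(n^{1-4/p})$. ∎
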